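# The Chain Caveat of the Parallel Fractal Tree Algorithm: Exact Asymptotics on Independent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel fractal tree algorithm learns a nested sequence of decomposable models with cliques of size $k=2,3,\dots$. Its authors observed that these structures drift towards chains, especially when the data carry little information, and named this the chain caveat. We determine the speed of the drift for large samples from $n$ independent discrete variables. As $n$ and then $k$ grow, the expected proportion of variables that are leaves of the structure of order $k$ is asymptotic to $\kappa/k$, where

$$\kappa=\frac{3\sqrt3+6\ln(2+\sqrt3)}{2\pi}-1=1.0846\ldots$$

Separators contained in more than three cliques disappear faster than any power of $k$. However, the structure becomes a chain only at an order linear in $n$, whose limit law we identify. The proofs show that the algorithm prunes the Chow-Liu tree at speed $1/3$.

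*Keywords:* Decomposable models, fractal tree algorithms, the Chow-Liu algorithm, regular vines, random minimum spanning trees.

## 1. Introduction

Decomposable models approximate a high dimensional distribution using low dimensional marginals. The maximum likelihood model with cliques of size two is found by the algorithm of Chow and Liu (1968). For larger cliques the problem is NP-hard (Srebro, 2003), and the structure is usually built by a greedy procedure. The result then reflects both the data and the preferences of the procedure. In order to tell them apart, one needs to know what the procedure builds when the data contain no structure.

The **parallel fractal tree** algorithm (**PFT**) of Pérez, Inza and Lozano (2016) increases the clique size one unit at a time, by solving a spanning tree problem at each separator. In their Section 4.2, they point out that its separators tend to lie in fewer and fewer cliques. They call this the **chain caveat** and use it to interpret their experiments, but they give no rate. No rate follows from counting degrees alone, because a run that always selects stars never loses its star shape. This work asks how fast the chain caveat acts on independent data.

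### 1.1. Related work

The structures of PFT are truncated regular vines (Bedford and Cooke, 2002), and its growing step is that of Dißmann et al. (2013) with conditional mutual information as the weight. The relation between vines and decomposable graphs is studied by Kovács and Szántai (2016). We know of no earlier asymptotic result on the shape of the structures selected after the first step.

On independent data, the first step produces the random minimum spanning tree of the complete graph. Its local limit was described by Aldous (1990), Aldous and Steele (2004) and Addario-Berry (2013), and studied further by Nachmias and Tang (2022), Angel and Sénizergues (2023) and Makowiec (2026). Its scaling limit is due to Addario-Berry et al. (2017). We use both limits. Pruning a tree according to the size of its branches has been studied as an operation in itself by Kovchegov and Zaliapin (2020). Here it arises from the behavior of a learning algorithm.

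### 1.2. Contributions

We obtain the asymptotic number of leaves of the structures learned by PFT, the order at which they become chains, and the number of mutual information quantities required. The results concern the original algorithm, which uses the same sample at every step. Its scores are therefore correlated across steps, and a rejected edge tends to be rejected again. Controlling this memory is the main technical difficulty.

Section 2 states the problem. Section 3 represents PFT as a system of particles and gives the intuitions. Section 4 presents the results, and Section 5 the conclusions. The proofs are in the appendices.

## 2. Background

### 2.1. Parallel fractal tree

Let $V=\{1,\dots,n\}$ index the variables. A **maximal $k$-order decomposable graph** (**M$k$DG**) is a decomposable graph on $V$ whose maximal cliques have size $k$ and whose minimal separators have size $k-1$. The **mantle** of a separator is its set of common neighbors. A **leaf** is a vertex contained in a single maximal clique. For $k<n$, an M$k$DG is a **chain** if it has exactly two leaves.

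PFT starts from the empty graph $G_1$, whose only separator is $\emptyset$. At step $t$, for every separator $S$ of $G_t$, it **reads** the score $\hat I(X_u;X_v\mid X_S)$ of each pair in the mantle of $S$. It then computes a maximum spanning tree of the mantle, which we call the **mantle tree**. The pairs in the mantle trees are **accepted** and the others are **rejected**. Adding the accepted pairs to $G_t$ gives an M$(t+1)$DG $G_{t+1}$ (Pérez et al., 2016, Theorem 23). In particular, $G_2$ is the Chow-Liu tree.

### 2.2. The problem

**Definition 1.** *Let $X_1,\dots,X_n$ be independent, each with $q\ge2$ states of positive probability. The **null law** is the limit, as $N\to\infty$, of the law of $(G_2,\dots,G_n)$ when PFT is applied to $N$ independent samples.*

The limit exists and does not depend on the marginals (Proposition 9). From here on, $q$ is fixed and all probabilities refer to the null law.

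**Problem 1.** *Determine the asymptotic behavior of the number of leaves $L_k$ of $G_k$, and of the first order $\tau$ at which $G_\tau$ is a chain.*

## 3. A particle representation

This section introduces the objects used in the proofs. Their basic properties are justified in Lemma 7.

### 3.1. Trees and particles

Let $T_2=G_2$. Given $T_t$, identify each of its edges with the union of its two endpoints. The edges of $T_t$ are then the maximal cliques of $G_t$, and its non-leaf nodes are the separators. The mantle of a node $S$ corresponds to the edges $S\cup\{v\}$ incident to it. Thus, every mantle tree can be seen as a tree on edges of $T_t$, and their union is the next tree, $T_{t+1}$. For $t<n$, the tree $T_t$ has $L_t$ leaves.

A **branch** of a tree is a component left by deleting one edge, and its size is its number of nodes. Let $b_s(T)$ be the largest number of disjoint branches of size at least $s$. Let $\beta(T)$ be the largest $s$ with $b_s(T)\ge3$, or zero if $T$ is a path.

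**Definition 2.** *A node of degree $d\ge3$ carries $d-2$ **particles**. At each step it sends $m-1$ of them to each incident edge that has degree $m$ in its mantle tree, by a uniformly random assignment. If an edge incident to a leaf receives particles, one of them is removed. A **collision** is a node with at least two particles.*

An edge that receives $a$ particles becomes a node of degree $a+2$, or $a+1$ if it was incident to a leaf. Hence the rule is consistent. Time $t$ refers to $T_t$, and there are $L_t-2$ particles at that time. In particular, $L_t$ is nonincreasing.

### 3.2. An example with one particle

Consider a particle that is alone at a node $S$ with mantle $\{u,v,w\}$. The lowest of the three pairs, say $vw$, is rejected, and the particle moves to $S\cup\{u\}$. The branch in the direction of $u$ loses one node, while the other two keep their sizes. If that branch is exhausted, the particle is removed.

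Otherwise, if the particle is still alone, its mantle is $\{u',v,w\}$ for some $u'$. The **old pair** $vw$ is read again, together with two **new pairs**, $u'v$ and $u'w$, which were not read at the previous step. The three directions keep their identity, and the particle always moves in the direction opposite to its lowest pair.

Successive moves are dependent but, by symmetry, each direction should be taken one third of the time. A particle whose smallest branch has size $s$ should therefore live for about $3s$ steps, which suggests that $L_k\approx b_{k/3}(T_2)$. This reasoning fails at collisions, where branches are rearranged.

## 4. The speed of the chain caveat

### 4.1. The number of leaves

The first result states that collisions die out.

**Theorem 3.** *There are $c,C>0$ such that, for all $2\le k<n$, the expected number of separators of $G_k$ contained in more than three cliques is at most $Cn\exp(-ck^{1/7})$.*

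The separators contained in three cliques disappear much more slowly.

**Theorem 4.** *As $k\to\infty$, we have $\mathbb E L_k\le(3+o(1))\,n/k$, uniformly in $n>k$. Moreover,*

$$\lim_{k\to\infty}\ \limsup_{n\to\infty}\left|\frac{k\,\mathbb E L_k}{n}-\kappa\right|=0,\qquad \kappa=\frac{3\sqrt3+6\ln(2+\sqrt3)}{2\pi}-1 .$$

### 4.2. The order of the first chain

With distances scaled by $n^{-1/3}$ and the uniform measure, the random minimum spanning tree converges in the Gromov-Hausdorff-Prokhorov sense to a random real tree $\mathcal M$. Almost surely, $\mathcal M$ is binary and its probability measure is carried by its leaves (Addario-Berry et al., 2017) and has no atoms (Addario-Berry and Sen, 2018, Theorem 2.3). A branch of $\mathcal M$ is a component of the complement of a point. Let $\beta(\mathcal M)$ be the supremum of the least mass of three disjoint branches.

**Theorem 5.** *As $n\to\infty$, $(\tau-3\beta(G_2))/n\to0$ in probability. Moreover, $\tau/n$ converges in distribution to $3\beta(\mathcal M)$, which is almost surely positive.*

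Thus, the first step determines $\tau$ up to an error of $o(n)$.

### 4.3. Computational complexity

Pérez et al. (2016) note that no score has to be computed in a mantle with two vertices. They also observe running times close to those of the Chow-Liu algorithm. Under the null law, the later steps are indeed very cheap.

**Corollary 6.** *As $n$ and then $k$ tend to infinity, the expected number of scores read in mantles with at least three vertices, during steps $2,\dots,k-1$, is $(3\kappa+o(1))\,n\ln k$.*

The worst case is of order $kn^2$. The corollary also shows that, out of roughly $kn$ edges added, all but $O(n\ln k)$ on average are added without any comparison of scores.

## 5. Conclusions

On independent data, PFT removes by order $k$ the branches of the Chow-Liu tree with fewer than about $k/3$ vertices. Consequently, a proportion $\kappa/k$ of the variables remain leaves, and the last branching separator survives for a linear number of steps. The number of states affects the memory of the scores, but it affects neither limit.

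The results are asymptotic, with the sample size tending to infinity first. They do not cover the sequential fractal tree algorithm. Nor do they cover Gaussian scores, whose memory does not decay in the large sample limit.

## Appendix A: Theoretical results

This appendix establishes i) the combinatorial properties of the trees $T_t$, ii) a representation of the null law, iii) a uniform bound on the memory of the scores, iv) the decay of collisions, and v) the pruning law. The positive constants $c,C$ do not depend on $n$, $t$ or $k$. The **history** $\mathcal F_t$ consists of the trees and particle positions up to time $t$. It does not include the values of the scores.

We start with the combinatorial properties. The **lag** of a reading is the number of steps since the previous reading of the same pair. Note that every pair is read at step 1.

**Lemma 7.**

*i) The nodes of $T_t$ that contain a variable $v$ form a subtree $R_v$. The nodes that meet a connected set of $G_t$ also form a subtree. Every node is a connected set of $T_2$.*

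*ii) Suppose that a pair is rejected at step $s$, with its endpoints at distance $\ell$ in the mantle tree, and is next read with lag $\Delta$. Then $\ell\le\Delta+1$, and $\Delta=1$ if and only if $\ell=2$.*

*iii) Suppose also that $s\ge2$, that $\Delta\ge2$, and that the later reading occurs at the node of a particle $x$. Then at time $s$ there was a collision within distance $\Delta$ of $x$.*

*Proof.* i) The nodes of $T_{t+1}$ containing $v$ are the edges of $T_t$ touching $R_v$. They are connected by the mantle trees of the nodes of $R_v$, so the first claim follows by induction. This running intersection property makes the incidence tree of $T_t$ a junction tree of $G_t$, and it forces an edge that contains a node to be incident to it. This justifies the description in Section 3.1. The second claim holds because, for adjacent $u,v$, some edge touches both $R_u$ and $R_v$.

For a node $S$ of $T_t$, put $U_t=\{S\}$, and let $U_i$ be the set of endpoints in $T_i$ of the members of $U_{i+1}$. Then $U_i$ is a subtree with $t-i+1$ nodes, and $U_2$ consists of the variables of $S$.

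ii) The *gap* of a non-edge $uv$ is the path of nodes strictly between $R_u$ and $R_v$. The pair is read exactly when its gap has one node. Suppose it has $g$ nodes, and let $\ell_i$ be the distance, in the mantle tree of the $i$th one, between its two edges along the path. The next gap has $\sum_i\ell_i-1\ge g-1$ nodes. Just after the rejection it has $\ell-1$ nodes, also when $s=1$. Both claims follow.

iii) Since $\ell\ge3$, the earlier reading occurred at a collision $S_0$. Let $S$ be the node of the later reading. Every gap node of $T_{i+1}$ is an edge incident to a gap node of $T_i$, so $S_0\in U_s$. The position of $x$ at time $s$ is also in $U_s$, which has $\Delta+1$ nodes. □

The **spread** $\Lambda$ of a set of particles is the number of edges of the smallest subtree containing them. For two particles, it is their distance.

**Lemma 8.** *Suppose that a set of particles survives a step, and that its members are sent to $X$ distinct edges outside its subtree. Then the new spread is at least $\Lambda-1+X$.*

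*Proof.* The nodes of the new subtree form a connected set of edges of $T_t$ that touches every old position. This set contains the $\Lambda$ edges of the old subtree and the other $X$ edges. □

Next, we describe the scores. Let $\nu_0=0$ and $\nu_t=(q-1)^2q^{t-1}$ for $t\ge1$.

**Proposition 9.** *Independently for each pair $p$, let $W_p(0)=0$ and let $W_p$ have independent increments $W_p(t)-W_p(t-1)\sim\chi^2_{\nu_t-\nu_{t-1}}$. The null law is the law of PFT when the score of $p$ at step $t$ is $W_p(t)$.*

*Proof.* We use the classical partition of chi-square. Decompose the ratio of the empirical to the true distribution into orthogonal interaction components, indexed by $A\subseteq V$. For $A\neq\emptyset$, let $Q_A$ be $N$ times the squared norm of the component $A$. The $Q_A$ converge jointly to independent chi-square variables with $(q-1)^{|A|}$ degrees of freedom. Up to an error tending to zero in probability, $2N$ times the Kullback-Leibler divergence of the empirical marginal on $B$ from the true one is $\sum_{\emptyset\ne A\subseteq B}Q_A$. Therefore,

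$$2N\hat I(X_u;X_v\mid X_S)=\sum_{A\subseteq S}Q_{A\cup\{u,v\}}+o_P(1).$$

Fix a possible run. When $uv$ is read, it is the only non-edge inside $A\cup\{u,v\}$. Edges are never deleted, so no index set is used by two different pairs. Moreover, $S$ is the set of common neighbors of $u$ and $v$, so the separators used by one pair are nested. The sum has $\nu_t$ degrees of freedom at step $t$. Thus, the scores read in this run converge jointly to the corresponding $W_p(t)$. Whether the run occurs is decided by comparisons among them, and ties have probability zero in the limit. □

We use the equivalent scores $Z_p(t)=(W_p(t)-\nu_t)/(4\sqrt{\nu_t})$. With $r=q^{-1/2}\le2^{-1/2}$,

$$Z_p(t)=r^\Delta Z_p(t-\Delta)+\xi. \tag{1}$$

The independent **innovation** $\xi$ is a centered gamma variable with scale at most $1/2$ and variance in $[1/16,1/8]$. The variables $Z_p(t)$ belong to the same family. Uniformly over this family, the tails are at most exponential, and $\mathbb P(\xi>z)\ge c(z)>0$ for every $z$. Besides, the laws tilted by $e^{\pm x}$ are unimodal, with bounded mean and variance.

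We say that a nonnegative function $f$ is **$(\alpha,K)$-confined** if $f(x)e^{\alpha|x|}$ is nonincreasing in $|x|$ on each of the half-lines $x\ge K$ and $x\le-K$. A confined probability density gives mass at most $e^{-\alpha z}$ to $\{|x|>K+z\}$.

**Lemma 10.** *There is $C_0$ with the following property. If $Y$ has a $(9/10,K)$-confined density, $0\le a\le2^{-1/2}$, and $\xi$ is an independent innovation, then $aY+\xi$ has a $(1,aK+C_0)$-confined density.*

*Proof.* We treat the right tail, the left being symmetric. Since $0.9\sqrt2>5/4$, the law of $aY-aK$ tilted by $e^y$ is a mixture of point masses at $y\le0$ and of densities proportional to $e^{-y/4}$ on intervals $[0,b]$, $b\le\infty$.

Convolve one of these with the tilted law of $\xi$. Convolution with a log-concave density preserves unimodality (Ibragimov, 1956), so the result is unimodal. Its mean and variance are bounded above. A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean (Johnson and Rogers, 1951). Hence each convolution, and therefore their mixture, is nonincreasing beyond a constant $C_0$. Tilting commutes with convolution, which gives the claim. □

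The next result states that no history, however unlikely, makes the scores extreme. The **stored score** of a non-edge is its most recent reading. A joint density is confined in a coordinate if it is confined for all fixed values of the other coordinates.

**Proposition 11.** *There is a constant $K$ such that, given $\mathcal F_t$, the joint density of the stored scores is $(9/10,K+10\ell_p)$-confined in each coordinate $p$. Here $\ell_p$ is the distance between the endpoints of $p$ in the mantle tree that last rejected it.*

*Proof.* Choose $K$ such that

$$r^\Delta\bigl(K+10(\Delta+1)\bigr)+C_0\le K\quad\text{for all }\Delta\ge1. \tag{2}$$

Confinement in one coordinate is preserved when the other coordinates are integrated against a nonnegative kernel that does not involve it.

We argue by induction. First, update by (1) the coordinates read at step $t$. By Lemmas 7(ii) and 10, the resulting density $f$ is $(1,K)$-confined in each of them. At step 1 this holds by the case $a=0$.

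Now condition on the mantle trees. The condition is that $z_e>z_p$ whenever $p$ is rejected and $e$ lies on the mantle tree path between its endpoints. Up to a constant, the new density is the integral of $f$ over the accepted coordinates, with each $z_e$ restricted to exceed the largest such $z_p$. The coordinates that were not read keep their confinement.

Let $p$ be rejected, and let $\ell=\ell_p$. Increasing $z_p$ shrinks the domain of integration, so the condition on the right tail is preserved. For the left tail, increase $z_p$ by $\delta$ within $(-\infty,-K-10\ell]$. The integrand gains a factor of at least $e^\delta$. At most $\ell$ lower limits of integration move, each by at most $\delta$ and within the same half-line.

On this half-line, a $(1,K)$-confined function $g$ satisfies $\int_y^\infty g\ge10\ell\,g(y)$. Hence moving one limit multiplies the integral by at least $e^{-\delta/(10\ell)}$. The total factor is at least $e^{9\delta/10}$. □

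For each reading with lag $\Delta\ge2$, we introduce a **fresh variable** $\zeta$ with the unconditional law of $Z_p(t)$. It is independent of everything read before, and it is maximally coupled with the actual reading given that past. The reading is **faulty** if it differs from $\zeta$.

**Corollary 12.** *The following hold given $\mathcal F_t$. Claims i) and ii) also hold given, in addition, the scores read at step $t$ in other mantles.*

*i) In a mantle with $d$ vertices, every spanning tree is selected with probability at least $c(d)>0$.*

*ii) For every $\varepsilon>0$ and $d\ge d_0(\varepsilon)$, with probability at least $1-\varepsilon$ all degrees in the mantle tree are at most $\varepsilon d$.*

*iii) A reading with lag $\Delta\ge2$ is faulty with probability at most $C(4/5)^\Delta$.*

*Proof.* Condition on $\mathcal F_t$ and on the stored scores and innovations of all pairs other than $p$. By Proposition 11 and (2), the first term of (1) exceeds $K+z$ in absolute value with probability at most $e^{-z}$. Hence the conditional probability of $Z_p(t)>z$ is at least $c(z)>0$, and it tends to zero uniformly as $z\to\infty$.

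For i), fix a large $z$, and require that the pairs of the given tree score above $z$ and the others below.

For ii), choose $z$ so that this probability is at most $\varepsilon/4$, and call a pair *high* if its score exceeds $z$. With probability at least $1-de^{-\varepsilon d/12}$, every vertex is in at most $\varepsilon d/2$ high pairs. A vertex of tree degree above $\varepsilon d$ then has $\varepsilon d/2$ tree neighbors joined to it by pairs that are not high. No pair among these neighbors can be high. Such a set exists with probability at most $2^d(1-c(z))^{\binom{\lfloor\varepsilon d/2\rfloor}2}$, which tends to zero.

For iii), the innovation has shape at least $3/2$, so its density is unimodal and uniformly bounded. Its translates by $x$ and $x'$ are at total variation distance at most $C|x-x'|$. By (1) and Proposition 11, a fault has probability at most $Cr^\Delta(\Delta+1)$. □

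We can now formalize Section 3.2. A **free particle** has a score for each of three directions and moves in the direction with the lowest one. That score is then updated by (1) with $\Delta=1$, and the other two are replaced by fresh variables.

Let a particle $x$ be alone at times $s-1$ and $s$. Its **free copy** from time $s$ starts with the stored score of the old pair of $x$. While $x$ remains alone, the copy uses the innovation of its old pair and the fresh variables of its new pairs. Afterwards it uses independent variables. The copy is a free particle, and it makes the same moves as $x$ until $x$ collides, is removed, or has a faulty reading.

**Lemma 13.** *Let $m,\ell\ge1$. Given $\mathcal F_s$, with probability at least $1-Cme^{-c\ell}$, each direction is taken $m/3\pm\ell^2\sqrt m$ times in the first $m$ moves of a free copy.*

*Proof.* Suppose that a direction is chosen with score $y$ and then repeated $\ell$ times. Summing the $\ell$ comparisons gives

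$$\sum_{i=1}^\ell c_i\xi_i-\sum_{i=1}^\ell\min(\zeta_i,\zeta_i')<3|y|,$$

with deterministic $c_i\in[0,4]$. We have $\mathbb E\min(\zeta_i,\zeta'_i)\le-c$, because the fresh variables are centered, have variance $1/8$ and have bounded fourth moments. The score at the start of a run of equal moves is a fresh variable or the initial score. All of these have exponential tails, the last one by Proposition 11. By Bernstein's inequality and a union bound, all runs have length at most $\ell$, except with probability $Cme^{-c\ell}$.

Condition on such run lengths. The two fresh variables of each step are exchangeable, so the directions of successive runs form a simple random walk on a triangle. Its correlations decay geometrically. Thus, the number of moves in one direction has mean $m/3+O(\ell)$, and its Doob martingale has at most $m$ increments, each of size $O(\ell)$. Azuma's inequality concludes the proof. □

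In order to start the analysis of collisions, we need a bound on $T_2$. Makowiec (2026) finds the limiting number of copies of a fixed tree using connection times to the giant component. The same device gives a bound that is uniform in the size of the tree.

**Lemma 14.** *For $m\ge1$, the expected number of subtrees of $T_2$ with $m$ edges is at most $nC^m$.*

*Proof.* Realize $T_2$ as the minimum spanning tree for independent exponential weights $w_e$ of mean $n$. Except with probability $3^ne^{-2n}\le2^{-n}$, any two disjoint sets of at least $n/8$ vertices are joined by an edge of weight at most $128$. Since a tree has at most $2^n$ subtrees, we may restrict to this event and to $m+1\le n/2$.

Fix a tree $F$ with $m$ edges. Outside $V(F)$, the edges of weight at most $128$ have a component with at least $n/4$ vertices. For $v\in V(F)$, let $A_v$ be the larger of $128$ and the least weight from $v$ to this component. Given the component, the $A_v$ and the weights of $F$ are independent, and $\mathbb Ee^{A_v/8}\le C$.

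If $F\subseteq T_2$, two vertices with $A_v\le z$ cannot be separated in $F$ by an edge heavier than $z$. Hence $|\{e\in F:w_e>z\}|\le|\{v:A_v>z\}|$ for all $z$, and $\sum w_e\le\sum A_v$. By Markov's inequality for $\exp((\sum A_v-\sum w_e)/8)$, this has probability at most $C^{m+1}(8/n)^m$. There are at most $(en)^{m+1}$ choices of $F$. □

Next, we show that large sets of particles spread out.

**Lemma 15.** *There are constants $M\geq2$ and $\rho\in(0,1/4]$ such that the expected number of $M$-sets of particles with spread at most $x$ at time $t$ is at most $Cn2^{-t}\rho^{-x}$.*

*Proof.* Let $\Phi_t=\sum\rho^\Lambda$, summed over the $M$-sets at time $t$. At time 2, assign distinct incident edges to the particles of each node. An $M$-set with spread $\Lambda$ is then determined by a subtree with at most $\Lambda+M$ edges and $M$ of its half-edges. By Lemma 14,

$$\mathbb E\Phi_2\le\sum_m nC^m(2m)^M\rho^{m-M}.$$

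We fix $\rho$, independently of $M$, so that the series converges.

We claim that for large $M$ every $M$-set has $X\ge2$ in Lemma 8 with conditional probability at least $1-\rho/4$. This gives $\mathbb E\rho^{X-1}\le1/4+\rho\le1/2$. Hence $\mathbb E\Phi_t\le Cn2^{-t}$, which proves the lemma.

Suppose first that the set occupies at least $2m$ nodes. The leaves of its subtree are occupied, so at least $m$ occupied nodes have degree at most two in the subtree. Select one member at each. It is sent outside the subtree with conditional probability at least $c$, given the outcomes at the other nodes. For small mantles, apply Corollary 12(i) to a star centered at an outside edge. For large mantles, apply Corollary 12(ii) with $\varepsilon=1/10$. Outside edges at different nodes are distinct, so the claim holds if $m$ is a large constant.

Otherwise, some node holds at least $M/(2m)$ members and has fewer than $2m$ edges in the subtree. If all degrees in its mantle tree are at most $\varepsilon d$, two given members are sent to distinct outside edges with probability $1-O(m\varepsilon)$. Choose $\varepsilon$ small and then $M$ large. □

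The following result implies Theorem 3.

**Proposition 16.** *The expected number of pairs of particles sharing a node at time $t$ is at most $Cn\exp(-ct^{1/7})$.*

*Proof.* For bounded $t$, use Lemma 15 with $x=0$. Let $t$ be large, and put

$$h=\lfloor t^{1/7}\rfloor,\qquad w=h^5,\qquad w'=2hw.$$

At time $t-w'$, link the particles at distance at most $2w'$, and call the components *groups*. By Lemma 8, different groups stay at distance greater than $w'$ throughout the window $[t-w',t]$.

A pair that collides at time $t$ is linked. If its group has at least $M$ members, it extends to an $M$-set with spread at most $2Mw'$ at time $t-w'$. By Lemma 15, such pairs contribute at most $Cne^{-h}$. It remains to show that, given $\mathcal F_{t-w'}$, a group $P$ with fewer than $M$ members has a collision at time $t$ with probability at most $Ce^{-ch}$. We use two facts.

(a) Suppose that $P$ has no collision during $[s,i]$, inside the window, with $s<i$. Then its new pairs at step $i$ have lag greater than $i-s$. This follows from Lemma 7(iii) and the distance between groups.

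(b) While two particles are alone, the direction from each to the other does not change. By Lemma 8, their distance grows in one step by at least $1-I-I'$, where $I$ and $I'$ indicate moves towards the other particle.

*Step 1: separating the group.* Suppose for a moment that the mantle trees at the nodes of $P$ were uniform and independent. By the Prüfer code, its particles would choose incident edges uniformly and independently. For a pair at distance $D\ge1$, Lemma 8 shows that the expectation of $2^{-D}$ would be multiplied by at most $2(2/3)^2=8/9$ at each step. For $D=0$, the factor is at most $1/4+3/8$. Removed particles count as being at infinite distance.

Hence, for each constant $L$, there is $L'$ such that with probability at least $1/2$ all distances are at least $L$ at all times $s+L',\dots,s+L'+L$, whatever the state at time $s$. By Corollary 12(i), at each step the true conditional law of these mantle trees is at least a constant multiple of the uniform law. The same event therefore has true conditional probability at least $c(L)>0$.

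*Step 2: keeping it separated.* On this event, start free copies at time $s'=s+L'+L$. Apply Lemma 13 with $\ell=m^{1/5}$. There is a constant $m_0$, independent of $L$, such that with probability at least $3/4$ no copy takes any direction more than $m/2+m_0$ times in its first $m$ moves, for any $m$.

By (a) and Corollary 12(iii), the probability of a fault before the next collision is at most $CM(4/5)^L$. Fix $L>2m_0$ so that this is at most $1/4$. Outside these two exceptional events, (b) keeps all distances at least $L-2m_0>0$.

Thus, whatever the history, a block of $2w$ steps contains $w$ consecutive times without collisions of $P$ with probability at least $c$. The window has $h$ blocks. Except with probability $(1-c)^h$, one of them contains such a stretch.

*Step 3: extending the stretch.* By Corollary 12(iii) and Lemma 13, the following hold except with probability $Ce^{-ch}$. No reading with lag at least $h$ at a node of $P$ in the window is faulty. Every free copy of a member of $P$ started in the window takes each direction $(w-h)/3\pm h^2\sqrt w$ times in $w-h$ moves.

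Suppose that $P$ has no collision during $[i-w,i-1]$. By (a), its particles follow their free copies from time $i-w+h$. By (b), their distances at time $i$ exceed $(w-h)/3-2h^2\sqrt w>0$. By induction, the stretch extends to time $t$. □

Finally, we prove the pruning law. Let

$$B_s(T)=\sum_x\bigl(d_s(x)-2\bigr)_+,$$

where $d_s(x)$ counts the components of $T-x$ of size at least $s$. Then

$$B_s=(b_s-2)_+. \tag{3}$$

Indeed, the subtree connecting $m$ disjoint large branches contributes at least $m-2$ to $B_s$. Conversely, if $B_s>0$, consider the subtree spanned by the nodes with $d_s\ge3$. Its leaves are among these nodes, and the sum of $2-\deg$ over a tree is $2$. Hence at least $B_s+2$ large branches hang from it.

From here on, $k$ is large, $h=\lceil\ln^2k\rceil$ and $j=h^8$.

**Proposition 17.** *For $n>k$, there is an integer random variable $J\ge0$ with $\mathbb EJ\le n/k^2$ such that*

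$$B_{k/3+k^{0.9}}(T_j)-J\ \le\ L_k-2\ \le\ B_{k/3-k^{0.9}}(T_j)+J.$$

*Proof.* Let $J$ count the particles present at time $j$ for which one of the following occurs:

- the particle is in a collision during $[j-1,k]$;
- it has a faulty reading at one of the steps $j,\dots,k-1$;
- its free copy from time $j$ violates Lemma 13 with $m=k-j$ and $\ell=h$.

A reading with lag in $[2,h)$ follows a rejection at a collision after time $j-h\ge h^7$. A collision of degree $d$ has $\binom d2\le6\binom{d-2}2$ pairs in its mantle. Thus, Proposition 16 bounds both the collisions and these readings. Corollary 12(iii) and Lemma 13 bound the remaining cases, giving $\mathbb EJ\le Cnke^{-ch}\le n/k^2$.

Every other particle follows its free copy until one of its three branches is exhausted. It is present at time $k$ if all three had size at least $k/3+k^{0.9}$ at time $j$. It is absent if one had size below $k/3-k^{0.9}$. □

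Since $b_s\le n/s$, this proves the first claim of Theorem 4.

## Appendix B: The branches of the Chow-Liu tree

This appendix counts the large branches of $T_2$ and shows that the first $j$ steps barely change their number. Root $T_2$ at a fixed vertex, and let $D(v)$ be the set of descendants of $v$, including $v$.

For $\lambda>1$, let $\theta(\lambda)$ be the survival probability of a Poisson$(\lambda)$ branching process, and let $\eta=1-\theta$. From $\eta=e^{-\lambda\theta}$ we obtain

$$\theta'=\frac{\theta\eta}{1-\lambda\eta}\le C\eta.$$

The product $\lambda\eta$ is decreasing. As $\lambda=1+\varepsilon\to1$, we have $\theta\sim2\varepsilon$ and $1-\lambda\eta\sim\varepsilon$.

The tree $T_2$ converges locally to the root component of the wired minimal spanning forest of the Poisson weighted infinite tree, and this component is one-ended (Addario-Berry, 2013, Theorem 1.1 and Corollary 7.2; Nachmias and Tang, 2022, Theorem 6.1). Consequently, the descendants of a uniform vertex converge in law to the following branching process, which goes back to Aldous (1990).

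> The type of the root has distribution function $\theta$. A vertex of type $\lambda$ has a Poisson$(\lambda\eta(\lambda))$ number of children of type $\lambda$. Independently, it has children whose types form a Poisson process of intensity $\eta(\mu)\,d\mu$ on $(\lambda,\infty)$.

We recall the derivation. For an edge $uv$ of weight $w$, let $A_v$ be the infimum of the levels at which $v$ is joined to infinity on its own side. It has distribution function $\theta$. The vertex $v$ is a child of $u$ exactly when $A_v>\max(w,A_u)$. The type of $u$ is the minimum of $\max(w,A_v)$ over its neighbors, and it is attained at its parent. Given type $\lambda$, the other pairs $(w,A_v)$ form a Poisson process of intensity $dw\,d\theta$ restricted to $\max(w,A_v)>\lambda$. The children are those with $A_v>\max(w,\lambda)$. They have type $\max(w,\lambda)$, and this inequality restricts their own Poisson processes in the same way.

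Lemma 14 bounds the second moment of the size of any ball of fixed radius. Hence the expectations used below converge as $n\to\infty$.

Let $N_s$ be the number of children of the root with at least $s$ descendants. Given type $\lambda$, it is Poisson with some mean $m_s(\lambda)$. Note that $\mathbb EB_s(T_2)/n\to\mathbb E(N_s-1)_+$.

**Proposition 18.** *Let $\delta=s^{-1/3}$. As $s\to\infty$,*

$$\sup_\lambda m_s\le C\delta,\qquad\int m_s\,d\theta\le C\delta^2,\qquad\mathbb E(N_s-1)_+\sim\frac{\kappa}{3s}.$$

*Proof.* Let $F_\lambda$ be the total progeny of type $\lambda$. Fix $v>0$, and put $u=\delta^3v$, $H(\lambda)=1-\mathbb Ee^{-uF_\lambda}$ and $\psi(x)=-\ln(1-x)-x$. The branching property gives

$$\Gamma(\lambda):=u+\int_\lambda^\infty\eta H\,d\mu=(1-\lambda\eta)H+\psi(H).$$

Hence $H$ is decreasing and $(\theta\Gamma)'=\theta'\psi(H)$. Integrating,

$$u=\theta(\lambda)\Gamma(\lambda)+\int_\lambda^\infty\psi(H)\,d\theta. \tag{4}$$

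It follows that $H\le u/(\theta(1-\lambda\eta))$. Moreover, taking right limits at $1$,

$$H(1)^2/2\le\Gamma(1)\le\delta H(1)+u/\theta(1+\delta).$$

With constants depending on $v$, we obtain $\Gamma\le C\delta^2$ and

$$H(1+\delta\varepsilon)\le C\delta\min(1,\varepsilon^{-2})+C\delta^3. \tag{5}$$

For $v=1$ we have $\mathbb P(F_\lambda\ge s)\le CH(\lambda)$. Therefore,

$$m_s(\lambda)=\lambda\eta\,\mathbb P(F_\lambda\ge s)+O(\delta^2).$$

Together with $\int H\,d\theta\le C\Gamma(1)$, this proves the first two claims.

By Helly's theorem, $\delta^{-1}H(1+\delta\varepsilon)$ has subsequential pointwise limits $y(\varepsilon)$. By (4), (5) and dominated convergence, each satisfies

$$v=2\varepsilon^2y+\varepsilon y^2+\int_\varepsilon^\infty y^2.$$

Differentiating gives $(\varepsilon+y)y'=-2y$, so $y(\varepsilon+y/3)^2$ is constant. Letting $\varepsilon\to\infty$ identifies the limit uniquely:

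$$2y(\varepsilon+y/3)^2=v. \tag{6}$$

The Laplace transform of $x\mapsto\delta^{-1}\mathbb P(F_{1+\delta\varepsilon}\ge sx)$ is $\delta^{-1}H/v$. By the continuity theorem, these monotone functions converge, at continuity points, to the function with transform $y/v$. By the scaling of (6), it is $\varepsilon Q(\varepsilon^3x)$, where $Q$ is the function for $\varepsilon=1$. Since $\mathbb E(N_s-1)_+=(1+O(\delta))\int m_s^2\,d\theta/2$, dominated convergence gives

$$s\,\mathbb E(N_s-1)_+\longrightarrow\int_0^\infty\varepsilon^2Q(\varepsilon^3)^2\,d\varepsilon=\frac13\int_0^\infty Q^2.$$

It remains to show that $\int Q^2=\kappa$. Let $\hat Q$ be the Laplace transform of $Q$, and put $A=1+v\hat Q(v)/3$. By (6),

$$v=6A^2(A-1),\qquad 2A^2\hat Q=1.$$

Letting $v\to0$ gives $\int Q=1/2$, so both identities extend to $\operatorname{Re}v\ge0$. For $v=i\omega$, write $A=|A|e^{i\varphi}$, with $A=1$ at $\omega=0$. The real and imaginary parts of the cubic give

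$$|A|=\frac{\cos2\varphi}{\cos3\varphi},\qquad\omega=6|A|^2g,\qquad g=\frac{\sin\varphi}{\cos3\varphi}.$$

This is an increasing parametrization of the real line by $|\varphi|<\pi/6$. Apply Plancherel's theorem and integrate by parts, noting that $g|A|^{-2}$ vanishes at both ends:

$$\int_0^\infty Q^2=\frac3{4\pi}\int\frac{d(|A|^2g)}{|A|^4}=\frac3{2\pi}\int\frac{dg}{|A|^2}=\frac3{2\pi}\int_{-\pi/6}^{\pi/6}\bigl(\sec^22\varphi+2\sec2\varphi-2\bigr)\,d\varphi .$$

The last integral is $\sqrt3+2\ln(2+\sqrt3)-2\pi/3$, which gives $\kappa$. □

Now we compare $T_j$ with $T_2$. A vertex of $T_2$ is **big** if it has at least $s_0=k^{0.9}$ descendants. A **fork** is a vertex with at least two big children, and a **tip** is a big vertex with none. A fork is **crowded** if another fork lies within distance $2j$. Let $Y$ be the number of big children of crowded forks, plus the sum of the degrees that exceed $h$.

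**Lemma 19.** *We have $\limsup_n\mathbb EY/n=o(1/k)$. Moreover, for $s\ge k/4$,*

$$b_{s+k^{0.95}}(T_2)-Y-C\ \le\ b_s(T_j)\ \le\ b_{s-k^{0.95}}(T_2)+Y+C.$$

*Proof.* By Lemma 14 applied to stars, the degrees have an exponential moment, so the large ones contribute at most $Cne^{-ch}$. Put $\delta=s_0^{-1/3}$. The forks with at least three big children contribute a density of at most $\int m_{s_0}^3d\theta\le C\delta^4$. Every other crowded fork has a fork as a proper ancestor or descendant within distance $2j$, so it is enough to count such pairs.

The mean operator of the branching process is $\mathcal Kf=\lambda\eta f+\int_\lambda^\infty\eta f$. The function $f_0=1/(\theta(1-\lambda\eta))$ satisfies $\mathcal Kf_0=f_0-1$. Thus, $f(\lambda)=f_0(\max(\lambda,1+1/j))$ satisfies $1\le f\le Cj^2$ and $\mathcal Kf\le(1+C/j)f$. Every type therefore has at most $Cj^3$ expected descendants within $2j$ generations.

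Given its type, such a descendant is a fork with probability at most $C\delta^2$. For the root to be a fork too, it needs a big child other than the one leading to that descendant. By the Poisson property, the density of pairs is at most

$$Cj^3\delta^2\int m_{s_0}\,d\theta\le Cj^3k^{-1.2}=o(1/k).$$

*Upper bound.* Take disjoint branches of $T_j$ of size at least $s$. To a branch hanging from a node $S$, associate the set $A$ of its variables that are not in $S$. By Lemma 7(i), these sets are disjoint, $|A|$ is the size of the branch, and $A$ is a union of components of $T_2-S$. Discard the set containing the root. Since $S$ is connected, each remaining $A$ is a union of *pieces* $D(u)$, with the parent of $u$ in $S$.

Discard $A$ if one of these parents has degree above $h$, and charge it to the corresponding edge. Otherwise, $A$ has at most $jh$ pieces, and its big pieces have total size at least $s-k^{0.95}$. If there is only one big piece, select it. If there are several, the lowest common ancestor $x\in S$ of their roots is a fork.

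If $x$ is not crowded, select $D(x)$. In this case all the tips of $D(x)$ lie in $A$. If $x$ is crowded, discard $A$. Take one of its big pieces $D(u)$ and the nearest fork above $u$, which is crowded, and charge $A$ to the child of this fork that leads to $u$. Disjoint pieces have different charges, so at most $Y+1$ sets are discarded. The selected sets have disjoint sets of tips, and thus they are disjoint.

*Lower bound.* Take disjoint branches of $T_2$ of size at least $s+k^{0.95}$. All but one have the form $D(v)$. Discard those containing a crowded fork or a vertex of degree above $h$. We may assume that at least three remain.

If none of the first $j$ proper ancestors of $v$ is a fork, put $v^-=v$ and let $v^+$ be its $j$th ancestor. Otherwise, put $v^+=v$. No fork of $D(v)$ lies within distance $j$ of $v$, since it would be crowded. We then reach $v^-$ by following the unique big child $j$ times, which loses at most $j(hs_0+1)$ descendants. In both cases $|D(v^-)|\ge s+j$. The sets $D(v^+)$ are disjoint, because $D(v^+)$ and $D(v)$ have the same tips.

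By Lemma 7(i), the nodes of $T_j$ meeting $D(v^-)$ form a subtree. It has at least $s$ nodes, because a subtree with $m$ nodes covers $m+j-2$ variables. The nodes meeting $V\setminus D(v^+)$ form another subtree. The two are disjoint, since a node is a connected set of $j-1$ vertices of $T_2$. An edge separating them defines a branch that contains the first subtree and avoids those of the other $v^-$. Among three or more such branches, no two are nested and no two cover the tree. Hence they are disjoint. □

*Proof of Theorem 4.* The first claim was proved in Appendix A. By Proposition 17, Lemma 19 and (3), the lower and upper limits of $\mathbb EL_k/n$ lie, up to $o(1/k)$, between the values of $\mathbb E(N_s-1)_+$ at $s=k/3\pm2k^{0.95}$. By Proposition 18, both are asymptotic to $\kappa/k$. □

*Proof of Corollary 6.* At step $t$, the number of scores is $\sum\binom d2$, summed over the nodes of degree $d\ge3$. It differs from $3(L_t-2)$ by at most $\sum\binom{d-2}2$. Sum over $t$, using Theorem 4 and Proposition 16. □

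*Proof of Theorem 5.* Fix $x\in(0,1)$ and put $k=\lfloor xn\rfloor$, so that $j=o(n^{1/3})$. We first compare $\beta(T_j)$ and $\beta(T_2)$. Root $T_j$, and map each variable to the node closest to the root that contains it. This is a bijection between the variables outside the root and the other nodes. Thus, it sends a uniform variable to an asymptotically uniform node.

Draw $m$ independent uniform variables. By the results quoted in Section 4.2, with probability tending to one they are the leaves of a subdivided binary subtree of $T_2$ whose segments are all longer than $j$. Its labeled shape converges in law to the shape spanned by $m$ points of $\mathcal M$.

Consider two disjoint paths of $T_2$ between sample points, possibly trivial. They are at distance greater than $j$, so no node of $T_j$ meets both. By Lemma 7(i), the corresponding paths of $T_j$ are disjoint. A binary shape is determined by its disjoint pairs of paths, and thus the images span the same shape in $T_j$.

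Define $\beta^{(m)}$ like $\beta$, counting sample points instead of nodes. It depends only on the shape. The branches of a finite or real tree cannot shatter four points, because two different splits into pairs are incompatible. By the Vapnik-Chervonenkis theorem, $\beta^{(m)}/m$ approximates the normalized value of $\beta$ in probability, uniformly over all trees, as $m\to\infty$. Letting $n$ and then $m$ grow, we obtain

$$\frac{\beta(T_j)-\beta(T_2)}n\to0\ \text{ in probability},\qquad\frac{\beta(T_2)}n\to\beta(\mathcal M)\ \text{ in distribution}.$$

Three points sampled from $\mathcal M$ are distinct leaves in the support of its measure. The three branches at their median are open, so they have positive mass, and $\beta(\mathcal M)>0$.

Finally, in Proposition 17 we have $J=0$ with probability tending to one. On this event, $\tau>k$ if $\beta(T_j)\ge k/3+k^{0.9}$, and $\tau\le k$ if $\beta(T_j)<k/3-k^{0.9}$. Both $\tau$ and $3\beta(T_2)$ lie in $[0,n]$. Applying this to an arbitrarily fine finite grid of values of $x$ proves the theorem. □
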